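# Global Convergence of a Damped Information Bottleneck Iteration from Full-Support Mappings on Finite Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**—The classical iteration for the information bottleneck (IB) problem can stop at a suboptimal point. We study it in the mapping formulation, where a latent variable indexes a continuum of decoders, and we damp the decoder update geometrically. For every source with finite alphabets, every multiplier and every step size in $(0,1)$, the iteration converges to the global optimum if the initial decoders have full support on the simplex. No convergence or nondegeneracy hypothesis is needed. With $m$ sampled latent points, it converges to the exact optimum with probability at least $1-Ce^{-cm}$. The constants depend on the instance and are not estimated. The proof rests on a Łojasiewicz inequality that holds uniformly over all latent spaces. For finite data, the same method removes the convergence hypothesis from the known guarantee for small-step Wasserstein–Fisher–Rao descent on Gaussian mixtures. A binary example shows that global convergence can fail without damping, and that gradient descent on the mapping can fail if the latent distribution is frozen.

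**Index Terms**—Information bottleneck, mapping approach, global convergence, Łojasiewicz inequality.

## I. Introduction

The information bottleneck (IB) of Tishby, Pereira and Bialek [2] asks for a compressed description of $X$ that remains informative about $Y$. Their paper also gave an alternating iteration of Blahut–Arimoto type, which is still the standard solver. The iteration decreases the objective, but its limit need not be optimal. The problem is nonconvex in the encoder, and it is NP-hard [3].

Chen, Wu, Xu, Zhang and Wu [1] used the mapping approach of Rose [4] to rewrite the problem with one unknown, a mapping from a fixed latent variable to decoders. They train this mapping by gradient descent. Their consistency theorem concerns the *infimum* of the training loss, and it leaves open whether local updates reach that infimum. There is reason to hope that they can, because a mapping may start with decoders everywhere in the simplex.

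Earlier work does not settle the question. Convergent IB solvers such as [5] have local guarantees, and discretization [6] gives approximate solutions. For the rate-distortion problem, Yang, Eckstein, Nutz and Mandt [7] prove that the gradient tends to zero under Wasserstein descent. The closest results are those of Chizat and Bach [8] and of Yan, Wang and Rigollet [9], who update both the positions and the weights of a continuum of particles. They show that *if* the dynamics converge, then the limit is globally optimal. Chizat [10] dispenses with this hypothesis when the optimum is nondegenerate and the positions move sufficiently slowly relative to the weights. Other global guarantees use injected noise and annealing [11].

This paper proves global convergence without these conditions. We change one step of the iteration of [2]: the new decoder is a normalized weighted geometric mean of the old decoder and the usual update. For every finite source, this damped iteration reaches the global optimum from every initial mapping of full support. The error is $O(t^{-\varrho})$ for some $\varrho>1$. Finitely many random latent points also give exact convergence, except with exponentially small probability. A parallel theorem covers gradient steps combined with reweighting, including the methods of [9] and the hybrid method of [7]. Counterexamples show that the damping in the first theorem and the reweighting in the second cannot be dropped.

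The main difficulty is to prove that infinitely many interacting decoders converge at all. The decoders interact only through a vector with $|\mathcal X|$ entries. Once that vector is fixed, the residual of the iteration is an average over decoders. Carathéodory's theorem therefore reproduces both the objective and the residual with $|\mathcal X|+2$ decoders, and a finite-dimensional Łojasiewicz inequality transfers to every mapping. This transfer is the new ingredient. The passage from such an inequality to finite length is classical [13], [16]. The idea of preserving the support and then forcing the weights to grow at a suboptimal limit comes from [8], [9].

Our results concern exact updates of the decoder at each latent point. They do not cover stochastic gradient descent on the weights of a multilayer perceptron. We do not bound the constants, and in view of [3] polynomial bounds should not be expected in general.

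Section II fixes notation, and Section III proves the uniform inequality. Section IV gives the algorithms and their convergence analysis. Section V contains the counterexamples, and Section VI concludes.

## II. Preliminaries

Let $\mathcal X$ and $\mathcal Y$ have $N$ and $k$ elements. Assume $p(x)>0$ and $p(y)>0$ for all letters. The conditional probabilities $p(y|x)$ may vanish. Logarithms are natural. For $\beta>0$, the optimal IB value is

$$G=\min_{Y\leftrightarrow X\leftrightarrow T}\ I(X;T)+\beta H(Y|T).$$

Let $\Delta$ be the probability simplex on $\mathcal Y$, and let $\Delta^\circ$ be its relative interior. For $r\in\Delta$ put

$$K(x,r)=\prod_y r_y^{\beta p(y|x)}\in[0,1],\qquad 0^0=1 .$$

A *state* on a latent probability space $(\mathcal Z,P_Z)$ consists of a probability density $q$ with respect to $P_Z$ and a measurable mapping $r:\mathcal Z\to\Delta$. It is *interior* if $q>0$ and $r(z)\in\Delta^\circ$ everywhere. Integrals are over $P_Z$ unless stated otherwise. Define

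$$A(x)=\int q(z)K(x,r(z)),\qquad F=-\sum_x p(x)\log A(x). \tag{1}$$

For $q\equiv1$, this is the mapping functional of [1]. The encoder of a state is $e(z|x)=q(z)K(x,r(z))/A(x)$. It satisfies $I(X;Z)+\beta H(Y|Z)\le F$, and the minimum of $F$ over all states is $G$ [1], [2].

On a fixed sample, the training loss of [1] also has the form (1). There $x$ ranges over the sampled inputs and $p(y|x)$ is an empirical label frequency. Finiteness of $\mathcal X$ thus places no restriction on the dimension of the data.

For a positive vector $A$, define

$$D_A(r)=\sum_x\frac{p(x)K(x,r)}{A(x)},\qquad B_A(r)_y=\sum_x\frac{p(x)p(y|x)K(x,r)}{A(x)} .$$

For $r\in\Delta^\circ$, let $M_A(r)=B_A(r)/D_A(r)\in\Delta^\circ$. This is the decoder update of [2].

Two elementary bounds will be used. If $(q',r')$ is another state, Jensen's inequality gives $F-F'\le\log\int q'D_A(r')$. This yields the standard optimality bound for mixtures (see [12]):

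$$F-G\le\log\sup_r D_A(r). \tag{2}$$

Also, since $A\le1$,

$$F\le L\quad\Longrightarrow\quad A\ge a,\quad D_A\le1/a,\qquad a=e^{-L/\min_xp(x)}. \tag{3}$$

We cite two forms of the Łojasiewicz inequality.

**(L1)** Let $\Phi$ be real analytic near a compact set $S$, and let $b\in\mathbb R$. There are $c,\delta>0$ and $\alpha\in(1,2)$ such that $|\nabla\Phi|^2\ge c|\Phi-b|^\alpha$ on $S\cap\{|\Phi-b|<\delta\}$. This follows from the local inequality of [13] by compactness.

**(L2)** Let $\Phi$ be a function on $(0,1)^n$ built from the coordinates by finitely many sums, products and real powers, and let $b\in\mathbb R$. There are $c,\delta>0$ and $\alpha\in(1,2)$ such that $|\nabla\Phi|^2\ge c(\Phi-b)^\alpha$ on $\{b<\Phi<b+\delta\}$.

For (L2), such a function is definable in the real field with power functions, which is o-minimal and polynomially bounded [15]. Kurdyka [14, Theorem 1] gives a positive increasing definable $\Psi$ with $\Psi'(\Phi-b)|\nabla\Phi|\ge c$. By [15], $\Psi'(s)$ is asymptotic to a multiple of a power $s^{-\vartheta}$ as $s\downarrow0$, and its integrability forces $\vartheta<1$. Note that (L2) needs no smoothness at the boundary of the cube.

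The letters $c$ and $C$ denote positive constants that may change from line to line.

## III. A Uniform Łojasiewicz Inequality for the Mapping Model

Define the *residual* of a state by

$$\mathcal I=\int q(z)\,\iota_A(r(z)),\qquad \iota_A(r)=\sum_y\Big(\sqrt{B_A(r)_y}-\sqrt{r_y}\Big)^2 .$$

It vanishes at the fixed points of the classical iteration. The next theorem bounds it from below, with constants that do not depend on the number of decoders.

**Theorem 1 (Uniform inequality).** *For every $f\in\mathbb R$ there are $c,\delta>0$ and $\alpha\in(1,2)$, depending only on $f$, $\beta$ and the source, such that every interior state on every latent space satisfies*

$$f<F<f+\delta\quad\Longrightarrow\quad \mathcal I\ge c\,(F-f)^\alpha .$$

*Proof.* We first reduce to $J=N+2$ decoders. Fix a state with vector $A$, and consider the bounded map

$$r\longmapsto\big((K(x,r))_{x\in\mathcal X},\ \iota_A(r)\big)\in\mathbb R^{N+1}.$$

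Its mean under the state is $(A,\mathcal I)$. The mean of a bounded random vector lies in the convex hull of its range. By Carathéodory's theorem, $(A,\mathcal I)$ is therefore a convex combination of the values at $r_1,\dots,r_J\in\Delta^\circ$. Repeating points if necessary, we may take all the weights $q_j$ positive.

This discrete state has the same vector $A$. Hence it has the same $F$ and the same function $\iota_A$, and so its residual is again $\mathcal I$. It remains to treat discrete states with $J$ decoders. We take $\delta\le1$, so that (3) applies with $L=f+1$.

Let $\gamma$ be the minimum of $1$ and all the positive numbers $\beta p(y|x)$. For $v\in(0,1)^{J\times k}$, set

$$u_{jy}=v_{jy}^{2/\gamma},\qquad q_j=\sum_yu_{jy},\qquad r_{jy}=u_{jy}/q_j,$$

$$A(x)=\sum_jq_jK(x,r_j),\qquad \Phi(v)=\Big(\sum_jq_j\Big)\prod_xA(x)^{-p(x)} .$$

The function $\Phi$ is covered by (L2). Our discrete states are the points with $\sum_jq_j=1$, and there $\Phi=e^F$.

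At such a point write $u'_{jy}=q_jB_A(r_j)_y$ and $q'_j=\sum_yu'_{jy}$. Then $\mathcal I=\sum_j\mathcal I_j$, where $\mathcal I_j=\sum_y(\sqrt{u'_{jy}}-\sqrt{u_{jy}})^2$. Differentiating $q_jK(x,r_j)=q_j^{1-\beta}\prod_yu_{jy}^{\beta p(y|x)}$ gives

$$\frac\gamma2\,v_{jy}\frac{\partial\log\Phi}{\partial v_{jy}}=-\beta(u'_{jy}-u_{jy})+(\beta-1)\,r_{jy}(q'_j-q_j). \tag{4}$$

We bound both terms by $Cv_{jy}\sqrt{\mathcal I_j}$. If $p(y|x)>0$, then $K(x,r)\le r_y^\gamma$. Hence $u'_{jy}\le Cq_jr_{jy}^\gamma\le Cu_{jy}^\gamma=Cv_{jy}^2$. Also $u_{jy}\le v_{jy}^2$. Factoring the difference of squares gives

$$|u'_{jy}-u_{jy}|\le Cv_{jy}\sqrt{\mathcal I_j}.$$

For the second term, $q'_j\le Cq_j$ by (3), and $|\sqrt{q'_j}-\sqrt{q_j}|\le\sqrt{\mathcal I_j}$ by the triangle inequality in $\mathbb R^k$. Since $r_{jy}\sqrt{q_j}\le\sqrt{u_{jy}}\le v_{jy}$,

$$r_{jy}|q'_j-q_j|\le Cr_{jy}\sqrt{q_j}\sqrt{\mathcal I_j}\le Cv_{jy}\sqrt{\mathcal I_j}.$$

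Thus (4) gives $|\nabla\Phi|^2\le C\mathcal I$. Apply (L2) with $b=e^f$, and use $e^F-e^f\ge e^f(F-f)$. ∎

**Remark 1.** Carathéodory's theorem is commonly used to bound the cardinality of an optimal solution [12]. Here it is applied to an arbitrary state, with the residual as one extra coordinate. The discrete state need not follow the same trajectory as the original one, since it is used only to prove an inequality.

## IV. Globally Convergent Estimation of the Information Bottleneck

### A. The Damped Iteration

**Algorithm 1** (Damped IB iteration on a mapping)

> **Input:** a step size $\eta\in(0,1]$ and a mapping $r_0:\mathcal Z\to\Delta^\circ$. Set $q_0\equiv1$.
>
> **For** $t=0,1,2,\dots$
> 1. Compute $A_t$ from $(q_t,r_t)$ by (1). Write $D_t=D_{A_t}$ and $M_t=M_{A_t}$.
> 2. Set $q_{t+1}(z)=q_t(z)\,D_t(r_t(z))$.
> 3. Set $r_{t+1}(z)_y\propto r_t(z)_y^{1-\eta}\,M_t(r_t(z))_y^{\eta}$.

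Every iterate is an interior state. For $\eta=1$, this is the iteration of [2]. Write $F_t$ and $\mathcal I_t$ for the value and the residual at time $t$, and put $d_t=F_t-F_{t+1}$.

**Lemma 1.** *Algorithm 1 has the following properties, with $C$ independent of $t$.*

*(a) $D_t(r_{t+1}(z))\ge D_t(r_t(z))$ for all $z$.*

*(b) $d_t\ge\min(1,\beta\eta)\,\mathcal I_t$.*

*(c) $\int\|q_{t+1}r_{t+1}-q_tr_t\|_1+\|\log A_{t+1}-\log A_t\|_\infty\le C\sqrt{d_t}$.*

*Proof.* Abbreviate $r=r_t(z)$, $r^+=r_{t+1}(z)$ and $M=M_t(r)$. The normalizing sum in step 3 is at most $1$, by Hölder's inequality. Therefore

$$r^+_y\ge\min(r_y,M_y),\qquad \sum_yM_y\log\frac{r^+_y}{r_y}\ge\eta\,\mathrm{KL}(M\|r). \tag{5}$$

(a) The ratio $D_t(r^+)/D_t(r)$ is the average of $K(x,r^+)/K(x,r)$ with weights proportional to $p(x)K(x,r)/A_t(x)$. By Jensen's inequality, its logarithm is at least $\beta\sum_yM_y\log(r_y^+/r_y)\ge0$.

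(b) We have

$$\frac{A_{t+1}(x)}{A_t(x)}=\int e_t(z|x)\,\frac{q_{t+1}K(x,r^+)}{q_tK(x,r)},\qquad \sum_xp(x)p(y|x)e_t(z|x)=q_{t+1}M_y .$$

Apply Jensen's inequality for each $x$, average over $x$, and use (5). This gives

$$d_t\ge \mathrm{KL}(q_{t+1}\|q_t)+\beta\eta\int q_{t+1}\mathrm{KL}(M\|r). \tag{6}$$

By the chain rule, the right side is at least $\min(1,\beta\eta)$ times the divergence of the joint density $q_{t+1}M=q_tB_{A_t}(r)$ from $q_tr$. That divergence dominates the squared Hellinger distance $\mathcal I_t$.

(c) By (b), $F_t\le F_0$, so (3) holds uniformly in $t$. Pinsker's inequality and (6) give

$$\int|q_{t+1}-q_t|+\int q_{t+1}\|M-r\|_1\le C\sqrt{d_t}. \tag{7}$$

By (5), $\|r^+-r\|_1\le\|M-r\|_1$. This bounds the first term of (c).

The kernel $K$ need not be Lipschitz, so for the second term we begin with a one-sided bound. From (5),

$$K(x,r)-K(x,r^+)\le\max(1,\beta)\sum_{y:\,p(y|x)>0}K(x,r)\,(1-M_y/r_y)_+ .$$

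If $p(y|x)>0$, then $p(x)p(y|x)K(x,r)\le B_{A_t}(r)_y\le CM_y$. Moreover, $M_y(1-M_y/r_y)_+\le(r_y-M_y)_+$. Hence

$$K(x,r)-K(x,r^+)\le C\|M-r\|_1 .$$

With (7) and (3), this shows that $\log[A_{t+1}(x)/A_t(x)]\ge-C\sqrt{d_t}$ for every $x$. The average of these logarithms under $p(x)$ equals $d_t\le\sqrt{F_0d_t}$. So each of them is also at most $C\sqrt{d_t}$. ∎

The next lemma is the only place where $\eta<1$ is used.

**Lemma 2.** *If $0<\eta<1$, the update $r\mapsto r^+$ of step 3 maps $\Delta^\circ$ continuously onto itself.*

*Proof.* Continuity is clear. For $\theta\in\mathbb R^k$, write $M(\theta)=M_t(\operatorname{softmax}\theta)$. Given $b\in\mathbb R^k$, it suffices to solve $(1-\eta)\theta+\eta\log M(\theta)=b$. Equivalently, we need a fixed point of

$$\Psi(\theta)=\frac{b-\eta\log M(\theta)}{1-\eta}.$$

By Schaefer's fixed point theorem, one exists if the solutions of $\theta=s\Psi(\theta)$ with $0<s\le1$ form a bounded set.

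The vector $\beta M(\theta)$ is the gradient of the convex function

$$\theta\longmapsto\log\sum_x\frac{p(x)}{A_t(x)}\exp\Big(\beta\sum_yp(y|x)\theta_y\Big).$$

Hence $\langle M(\theta)-M(0),\theta\rangle\ge0$. Every solution therefore satisfies

$$\eta\,\langle M(\theta)-M(0),\log M(\theta)\rangle\le\langle M(\theta)-M(0),b\rangle\le2\|b\|_\infty .$$

The inner product on the left is at least $\min_yM(0)_y\cdot\|\log M(\theta)\|_\infty-\log k$. This bounds $\log M(\theta)$, and hence $\theta$. ∎

### B. Asymptotic Analysis

A mapping $r_0$ has *full support* if $P_Z(r_0(Z)\in O)>0$ for every nonempty open $O\subset\Delta^\circ$. An example is $r_0(z)=\operatorname{softmax}z$ with $Z$ standard Gaussian in $\mathbb R^k$.

**Theorem 2 (Global convergence).** *Consider any finite source and any $\beta>0$.*

*(i) For every $\eta\in(0,1]$ and every $r_0$, the joint densities $q_t(z)r_t(z)_y$ of Algorithm 1 converge in $L^1$.*

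*(ii) If $0<\eta<1$ and $r_0$ has full support, then the limit is a global minimizer, and*

$$F_t-G=O(t^{-\varrho}).$$

*The exponent $\varrho>1$ depends only on the source and $\beta$.*

Theorem 1 will show that the trajectory has finite length. We then show that a suboptimal limit would make the weight of some set of latent points grow without bound.

*Proof.* (i) Let $f=\lim F_t$ and $g_t=F_t-f$. Theorem 1 and Lemma 1(b) give, for all large $t$,

$$d_t=g_t-g_{t+1}\ge c\,g_t^\alpha,\qquad 1<\alpha<2. \tag{8}$$

If $g_t=0$, then $d_t=0$. Otherwise, concavity of $s\mapsto s^{1-\alpha/2}$ gives

$$\sqrt{d_t}\le C\,d_t\,g_t^{-\alpha/2}\le C\big(g_t^{1-\alpha/2}-g_{t+1}^{1-\alpha/2}\big).$$

Thus $\sum_t\sqrt{d_t}<\infty$. By Lemma 1(c), $q_tr_t$ converges in $L^1$, and

$$\sum_t\|\log A_{t+1}-\log A_t\|_\infty<\infty. \tag{9}$$

Let $A_\infty=\lim A_t$. The function $u\mapsto\|u\|_1K(x,u/\|u\|_1)$, extended by zero at the origin, is continuous on $\mathbb R_+^k$ and bounded by $\|u\|_1$. So the limit state has vector $A_\infty$ and value $f$.

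(ii) Suppose $f>G$. By (2) and continuity, there are $b>1$ and a nonempty open set $O\subset\Delta^\circ$ on which $D_{A_\infty}>b^3$. Choose $t_0$ so that the tail of (9) from $t_0$ on is at most $\log b$. Then $D_{t_0}>b^2$ on $O$.

A continuous surjection preserves full support. By Lemma 2, the set $E=\{z:r_{t_0}(z)\in O\}$ therefore has positive probability. Lemma 1(a) gives

$$\log D_{t+1}(r_{t+1}(z))\ge\log D_t(r_t(z))-\|\log A_{t+1}-\log A_t\|_\infty .$$

Hence $D_t(r_t(z))>b$ for all $z\in E$ and $t\ge t_0$. Step 2 of the algorithm now yields

$$1\ge\int_Eq_t\ge b^{\,t-t_0}\int_Eq_{t_0}\longrightarrow\infty,$$

a contradiction. Thus $f=G$.

Finally, as long as $g_{t+1}>0$, convexity and (8) give

$$g_{t+1}^{1-\alpha}-g_t^{1-\alpha}\ge(\alpha-1)g_t^{-\alpha}d_t\ge c. \tag{10}$$

Summing proves the rate with $\varrho=1/(\alpha-1)$, where $\alpha$ is the exponent of Theorem 1 at $f=G$. ∎

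### C. Finitely Many Latent Samples

Draw $z_1,\dots,z_m$ independently from $P_Z$ once, and run Algorithm 1 on their empirical distribution. Each iteration takes $O(mNk)$ operations. A superscript $(m)$ refers to this run.

A law of large numbers alone would give an error that vanishes as $m\to\infty$. Because Theorem 1 is uniform over latent spaces, we obtain exact convergence at finite $m$.

**Theorem 3.** *Under the assumptions of Theorem 2(ii), there are $c,C>0$ independent of $m$ such that, with probability at least $1-Ce^{-cm}$,*

$$F^{(m)}_t-G\le Ct^{-\varrho}\quad\text{for all }t\ge1,$$

*and the iterates converge to a global minimizer. The constants depend on the source, $\beta$, $\eta$ and the law of $r_0(Z)$.*

*Proof.* Unrolling the recursion gives

$$q_t(z)K(x,r_t(z))=\Gamma_t(x,z;A_0,\dots,A_{t-1}),$$

with the same function $\Gamma_t$ in both runs. It is continuous in the positive vectors $A_s$. It is also bounded by $\prod_{s<t}(\min_xA_s(x))^{-1}$.

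We claim that for each fixed $t$ and $\xi>0$,

$$\Pr\big(\|A^{(m)}_t-A_t\|_\infty>\xi\big)\le Ce^{-cm}. \tag{11}$$

For $t=0$, this is Hoeffding's inequality. For the induction step, take the supremum and the infimum of $\Gamma_t(x,z;\cdot)$ over a neighborhood of $(A_0,\dots,A_{t-1})$. By dominated convergence, both have $P_Z$-mean within $\xi/2$ of $A_t(x)$ when the neighborhood is small. By induction, the sampled history lies in this neighborhood except with exponentially small probability. In that case $A^{(m)}_t(x)$ lies between the sample means of these two bounded functions. Hoeffding's inequality proves (11).

Take $\delta$ from Theorem 1 at $f=G$. By Theorem 2, there is a time $t_1$ with $F_{t_1}<G+\delta$. By (11), with probability at least $1-Ce^{-cm}$ we have

$$F^{(m)}_0\le F_0+1,\qquad F^{(m)}_{t_1}<G+\delta .$$

On this event, Theorem 1 and Lemma 1(b) give (8) for $g_t=F_t^{(m)}-G$ and all $t\ge t_1$, with constants independent of $m$. The rate follows from (10). Convergence of the iterates follows from Theorem 2(i). ∎

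**Remark 2.** The output can be written as a mapping of a fixed base distribution, as in [1]. Let $\zeta_1,\dots,\zeta_m$ be independent standard Gumbel variables, and select the decoder $r_t(z_j)$ for which $\log q_t(z_j)+\zeta_j$ is largest. This selects $j$ with probability $q_t(z_j)/m$, so the mapping has value $F_t^{(m)}$.

### D. Gradient Descent on the Mapping

Now let $K(x,\theta)\in(0,1]$ be any kernel with $x$ in a finite set and $\theta\in\mathbb R^d$. Assume that it is real analytic in $\theta$, has bounded first and second derivatives, and tends to zero as $|\theta|\to\infty$. Two examples are:

- the IB kernel, with $\theta\in\mathbb R^{k-1}$ the logits of the decoder, when all $p(y|x)>0$;
- the kernel $e^{-\beta|x-\theta|^2}$ on a finite set of points in $\mathbb R^d$, which gives both the squared-error rate-distortion Lagrangian [7] and nonparametric maximum likelihood for Gaussian mixtures [9].

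Define $A$, $F$ and $D_A$ for states $(q,\theta)$ as before, and let $G=\inf F$. The bounds (2) and (3) remain valid. Starting from $q_0\equiv1$, one iteration performs the following two steps, recomputing $A$ after each:

$$q\leftarrow q\,\big[1+\kappa\,(D_A(\theta)-1)\big],\qquad\qquad \theta\leftarrow\theta+\eta\,\nabla D_A(\theta). \tag{12}$$

For $\kappa=0$, this is gradient descent in $L^2(P_Z)$ on the mapping functional. For the Gaussian kernel, $\kappa=1$ gives the hybrid method of [7] with a constant step, and $\kappa=\eta$ gives the Wasserstein–Fisher–Rao descent of [9].

**Theorem 4.** *For such a kernel and every $L$, there is $\eta_0>0$ with the following property. Suppose that $0<\eta\le\eta_0$, $0<\kappa\le1$, $F_0<L$, and $\theta_0(Z)$ has full support in $\mathbb R^d$. Then the law of $\theta_t$ under $q_tP_Z$ converges weakly to a global minimizer, and $F_t-G=O(t^{-\varrho})$ for some $\varrho>1$. With $m$ latent samples, the same conclusions hold with probability at least $1-Ce^{-cm}$.*

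*Proof.* Use the residual $\mathcal J=\int q\,[(D_A-1)^2+|\nabla D_A|^2]$, where the integrand is evaluated at $\theta(z)$.

We first prove Theorem 1 for $\mathcal J$. We may assume that $F\le f+1$ and that $\mathcal J$ is below a small fixed constant. By (3), there is a fixed ball about the origin outside which $D_A\le1/2$. The mass outside this ball is at most $4\mathcal J$. Move that mass to the origin. Then $A$ and $F$ change by $O(\mathcal J)$. The new residual is $O(\mathcal J)$, because its integrand is bounded and Lipschitz in $A$.

Carathéodory's theorem replaces the new state by $N+2$ points $\theta_j$ of the ball, with weights $v_j^2$, preserving its value and residual. Put

$$\Phi(v,\theta)=-\sum_xp(x)\log\sum_jv_j^2K(x,\theta_j)+|v|^2-1 .$$

This function is analytic near the compact set where $|v|=1$ and all $\theta_j$ lie in the closed ball. There,

$$\partial_{v_j}\Phi=2v_j(1-D_A(\theta_j)),\qquad \nabla_{\theta_j}\Phi=-v_j^2\nabla D_A(\theta_j).$$

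So $|\nabla\Phi|^2$ is at most four times the residual. For $F$ close to $f$, (L1) gives $|F-f|\le C\mathcal J+C\mathcal J^{1/\alpha}$. Hence $\mathcal J\ge c|F-f|^\alpha$.

Next we check the descent properties. For $\kappa=1$, the argument for (6) shows that the first step of (12) lowers $F$ by at least

$$\int q\,(D_A\log D_A-D_A+1)\ge c\int q\,(D_A-1)^2 .$$

Since $F$ is convex in $q$, a general $\kappa$ achieves at least $\kappa$ times this decrease. By Taylor's formula and (3), the second step changes $F$ by $-\eta(1+O(\eta))\int q|\nabla D_A|^2$. Choose $\eta_0$ so that this decrease is at least $\frac\eta2\int q|\nabla D_A|^2$, and so that $\eta_0\|\nabla^2D_A\|\le1/2$, whenever $F\le L$. Then $\theta\mapsto\theta+\eta\nabla D_A(\theta)$ is a homeomorphism of $\mathbb R^d$ that does not decrease $D_A$.

Let $d_t$ be the decrease over a whole iteration. By Cauchy–Schwarz, each step changes $A$ by at most $C\sqrt{d_t}$. The same bound holds for the change in the law of $\theta$, in the bounded Lipschitz metric. The first step multiplies $q$ by a bounded factor and changes $D_A$ uniformly by $O(\sqrt{d_t})$. It follows that the state between the two steps has $\mathcal J\le Cd_t$.

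With $g_t=F_t-\lim_sF_s$, we obtain $g_{t+1}^\alpha\le Cd_t$ for large $t$. Hence $g_t^\alpha\le2^\alpha(g_{t+1}^\alpha+d_t^\alpha)\le Cd_t$, which is (8). So $\sum_t\sqrt{d_t}<\infty$, the laws converge weakly, and $\log A$ has finite total variation over all steps.

The proof of Theorem 2(ii) now applies. Full support is preserved, $D_A$ does not decrease when $\theta$ moves, and the weights on $E$ grow by the factor $1+\kappa(b-1)>1$. The proof of Theorem 3 also applies, with the intermediate vectors $A$ included in the history. ∎

## V. Counterexamples and Discussions

One binary source shows that $\eta=1$ cannot be allowed in Theorem 2(ii), and that $\kappa=0$ cannot be allowed in Theorem 4.

Let $X\in\{0,1\}$ have $p(1)/p(0)=e^\varepsilon$. Let $Y$ be obtained by flipping $X$ with probability $1/4$, and take $\beta=4+\varepsilon^2/2$. Describe a decoder by its logit $\theta=\log(r_1/r_0)$, and let $\bar\theta$ be the logit of $P_Y$. The *trivial state* $r\equiv P_Y$ has vector $\bar A=K(\cdot,P_Y)$ and value $\beta H(Y)$.

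**Theorem 5.** *For every sufficiently small $\varepsilon>0$, this source has $G<\beta H(Y)$, and the following hold.*

*(i) Run Algorithm 1 with $\eta=1$ and initial logit law $\frac12\mathcal N(-\mu,1)+\frac12\mathcal N(\mu,1)$. For all large $\mu$, $F_t\to\beta H(Y)$.*

*(ii) Run (12) with $\kappa=0$, a sufficiently small $\eta$, and initial logit law $\mathcal N(\bar\theta,\sigma^2)$. For all small $\sigma>0$, $\inf_tF_t>G$.*

Both initial laws have full support. The source is chosen so that the trivial state is locally stable but not optimal. This reflects the known difference between squared maximal correlation and the strong data processing constant [17].

*Proof.* A symbol with log-likelihood ratio $\lambda=\log[e(z|1)/e(z|0)]$ induces a posterior $\pi^\lambda$ on $X$ with logit $\lambda+\varepsilon$. Its posterior $r^\lambda$ on $Y$ has logit $2h(\lambda)/\beta$, where

$$h(\lambda)=\frac\beta2\log\frac{3e^{\lambda+\varepsilon}+1}{e^{\lambda+\varepsilon}+3},\qquad h'(\lambda)=\frac{2\beta}{5+3\cosh(\lambda+\varepsilon)} .$$

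Taylor expansion gives

$$h(0)=\varepsilon+\tfrac{\varepsilon^3}{16}+O(\varepsilon^5),\qquad h'(0)=1-\tfrac{\varepsilon^2}{16}+O(\varepsilon^4),\qquad h''(0)=-\tfrac{3\varepsilon}8+O(\varepsilon^3).$$

Also $h'''(\lambda)\to-3/8$ as $(\varepsilon,\lambda)\to0$. So there is a fixed $\delta\in(0,1/50]$ such that, for small $\varepsilon$ and $|\lambda|\le\delta$,

$$h'(\lambda)\le1-\frac{\varepsilon^2}{20}+h''(0)\lambda-\frac{\lambda^2}8,\qquad |1-h'(\lambda)|\le\varepsilon^2+\lambda^2. \tag{13}$$

*The trivial state is suboptimal.* Let $\tilde\pi$ and $\tilde r$ be $P_X$ and $P_Y$ with their two entries exchanged. By Jensen's inequality,

$$\log D_{\bar A}(\tilde r)\ge\beta\,\mathrm{KL}(\tilde r\|P_Y)-\mathrm{KL}(\tilde\pi\|P_X)=\tanh(\varepsilon/2)\,(h(0)-\varepsilon)>0 .$$

Moving a small weight to $\tilde r$ changes $F$ at the rate $1-D_{\bar A}(\tilde r)<0$. Hence $G<\beta H(Y)$.

*Proof of (i).* For $\eta=1$, we have $r_{t+1}(z)=r^{\lambda_t(z)}$, and therefore

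$$\lambda_{t+1}(z)=h(\lambda_t(z))-c_t,\qquad c_t=\log\frac{A_{t+1}(1)}{A_{t+1}(0)}. \tag{14}$$

Let $\nu_t$ be the law of $\lambda_t$ under $q_{t+1}P_Z$. The functions $h(\lambda)$ and $K(x,r^\lambda)>0$ extend continuously to $[-\infty,\infty]$. Thus $c_t$ and $\nu_{t+1}$ depend continuously on $\varepsilon$ and $\nu_t$, in the weak topology of this compact interval.

First consider the run with two symbols $+$ and $-$ that starts from the encoder $T=X$. It has $\nu_0=p(1)\delta_{\infty}+p(0)\delta_{-\infty}$. At any later time the two ratios satisfy $\lambda_-\le0\le\lambda_+$. Set

$$\omega=\lambda_+-\lambda_-,\qquad \ell=\sum_xp(x)\log\frac{e(+|x)}{e(-|x)} ,$$

and let $\omega',\ell'$ denote their next values. We show that $|\ell|+\omega\le\delta$ persists once it holds, and that it forces $\omega\to0$.

The two logits that define $\ell$ differ by $\omega$. The sum $\lambda_++\lambda_-$ is the integral of $-\tanh(u/2)$ between them. Hence $|\lambda_++\lambda_-|\le\omega\delta/2$. Integrating (13) over $[\lambda_-,\lambda_+]$ gives

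$$\omega'\le\omega\Big(1-\frac{\varepsilon^2}{20}+\frac{\varepsilon\omega\delta}4-\frac{\omega^2}{96}\Big)\le\omega-\frac{\omega(\varepsilon^2+\omega^2)}{200}. \tag{15}$$

The encoder update gives $\ell'-\ell=\chi(\lambda_+)-\chi(\lambda_-)$, where

$$\chi(\lambda)=\mathrm{KL}(P_X\|\pi^\lambda)-\beta\,\mathrm{KL}(P_Y\|r^\lambda),\qquad \chi'(\lambda)=\big(\pi^\lambda(1)-p(1)\big)\big(1-h'(\lambda)\big).$$

Since $|\pi^\lambda(1)-p(1)|\le|\lambda|/4$ and $\omega\le1/50$, (13) and (15) yield

$$|\ell'-\ell|\le\frac{\omega^2(\varepsilon^2+\omega^2)}4\le\omega-\omega' .$$

So $|\ell|+\omega$ does not increase, and $\omega\to0$ by (15).

For $\varepsilon=0$, symmetry gives $\ell=0$ and $c_t=0$. In that case $\omega\to0$, because $0<h(\lambda)<\lambda$ for $\lambda>0$. Thus $|\ell|+\omega<\delta$ at some finite time. By continuity, the same is true for small $\varepsilon>0$. Fix such an $\varepsilon$. Its two-symbol run has $\omega\to0$.

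Return to the stated initial law. By symmetry $A_0(0)=A_0(1)$, so $\lambda_0=\beta\theta_0/2$. We have $A_0(1)\ge ce^{-\beta\mu/4}$. The contribution of $\{\theta_0\le\mu/2\}$ to $A_0(1)$ is at most $e^{-3\beta\mu/8}+e^{-\mu^2/8}$. The symmetric statement holds for $x=0$. Hence, as $\mu\to\infty$, $\nu_0$ tends to the initial law of the two-symbol run.

The maps (14) are increasing. So all the values $\lambda_t(z)$ lie in the interval $U_t$ whose endpoints are the images of $\pm\infty$. For fixed $t\ge1$, the length of $U_t$ tends to the two-symbol width $\omega$ at time $t$ as $\mu\to\infty$. Also $0\in U_t$, since both encoder densities integrate to one.

Choose $\xi>0$ with $\max_{|\lambda|\le\xi}h'(\lambda)<1$. For large $\mu$, some $U_t$ has length below $\xi$. From then on, the lengths shrink geometrically. Thus $r_t\to P_Y$ uniformly, and $F_t\to\beta H(Y)$.

*Proof of (ii).* As a function of the logit, $D_{\bar A}$ has derivative $\beta D_{\bar A}\cdot(M_{\bar A}(r)_1-r_1)$. The logit of $M_{\bar A}(r)$ equals $\bar\theta$ at $\theta=\bar\theta$, and its slope there is $h'(0)<1$. So there is a closed interval $U$ around $\bar\theta$ on which $D_{\bar A}\le1$, and at whose endpoints the derivative points strictly inward.

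Let $\rho_t$ be the law of $\theta_t(Z)$. Put $S(A)=\sum_xp(x)\phi(A(x)/\bar A(x))$, where $\phi(s)=s-1-\log s\ge0$. Then

$$F_t-\beta H(Y)=S(A_t)+\int(1-D_{\bar A})\,d\rho_t\ge S(A_t)-C\rho_t(U^c). \tag{16}$$

Choose $\xi>0$ so that the derivative of $D_A$ points inward at both ends of $U$ whenever $S(A)\le\xi$. For small $\sigma$, we have $F_0-\beta H(Y)+C\rho_0(U^c)\le\xi$.

For small $\eta$, each gradient step is an increasing map that does not raise $F$, as in the proof of Theorem 4. Suppose $\rho_t(U^c)\le\rho_0(U^c)$. Then (16) gives $S(A_t)\le\xi$, so the next step maps $U$ into itself. The weights are frozen, and hence $\rho_{t+1}(U^c)\le\rho_0(U^c)$. By induction and (16),

$$F_t\ge\beta H(Y)-C\rho_0(U^c)\quad\text{for all }t.$$

The right side exceeds $G$ when $\sigma$ is small. ∎

**Remark 3.** The two failures have different causes. Without damping, the decoders can leave a region that later becomes useful. With frozen weights, that region stays populated but its mass cannot grow. The latent weights can be eliminated from the optimal value, as in [1], but eliminating them changes what local updates can reach. The loss in this example is small, and the example serves only to show that the hypotheses are needed.

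## VI. Conclusion

For finite sources, damping the decoder update makes the classical IB iteration globally convergent from every full-support mapping. Sufficiently many random latent points inherit exact convergence with high probability. For the analytic kernels of Section IV-D, the same holds for small gradient steps combined with reweighting. These results follow from a Łojasiewicz inequality that is uniform in the number of decoders. Useful bounds on the required number of latent samples remain open, as do extensions to continuous sources and to stochastic training of general networks.
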